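# Nearly Tight Bounds for Linear Asymmetric Embeddings, and Better Near Neighbor Search in Products of Few Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indyk (SODA 2003) embedded a product of $k$ Euclidean spaces into $l_\infty$ with distortion $c=1+\epsilon$, contraction probability $1/N_1$, expansion probability $1/N_2$ and dimension $(k+N_2+\log N_1+1/\epsilon)^{O(1/\epsilon)}$. From this embedding he derived a near neighbor data structure for such products. We strengthen both results.

First, for fixed $c>1$, $N_1\ge 3000$, $N_2\ge2$ and factors of sufficiently high dimension, we show that the optimal dimension of a *linear* embedding of this kind is
$$(k\ln N_1)^{c^2/(c^2-1)}\,N_2^{1/(c^2-1)},$$
up to factors polylogarithmic in this quantity.

Second, we give two randomized near neighbor data structures that bypass the embedding. For fixed $\rho>0$, one has approximation $O(\log\log(4+k/\log n))$, space $O(d(k+\log n)n^{1+\rho})$ and query time $O(d(k+\log n))$, where $d$ is the dimension of a factor. For $k=O(\log n)$ this is a constant approximation in polynomial space, where Indyk's bound is superpolynomial. The other achieves any fixed approximation $c>1$. For $k=o(\log n/\log\log n)$ its exponents come arbitrarily close to those of optimal data-dependent hashing in a single Euclidean space.

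## 1 Introduction

The *product* of $k$ Euclidean spaces is the space $L$ of tuples $x=(x_1,\ldots,x_k)$, $x_i\in l_2^d$, with the norm $|x|_L=\max_i|x_i|_2$. A near neighbor query in $L$ asks for an object that resembles the query in each of $k$ high-dimensional features. The cases $k=1$ and $d=1$ are $l_2$ and $l_\infty$.

Indyk [Ind03] reduced this problem to $l_\infty$ by an *asymmetric* embedding, a random map which almost never contracts a given vector but may expand it with noticeable probability. We call a random linear map $f:L\to l_\infty^m$ a *$(c,N_1,N_2)$-embedding* if every $x\in L$ satisfies

- $\Pr[\,|f(x)|_\infty<|x|_L\,]\le 1/N_1$, and
- $\Pr[\,|f(x)|_\infty>c|x|_L\,]\le 1/N_2$.

Theorem 3.1 of [Ind03] and the remark preceding it give $m=(k+N_2+\ln N_1+1/\epsilon)^{O(1/\epsilon)}$ for $c=1+\epsilon$. Combined with the $l_\infty$ data structure of [Ind98], this yields fast queries with space about $n^{1+\rho}$ and approximation $O(\log_{1+\rho}\log(k+\log n))$.

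Our first result (Theorem 3.1) determines the exponents of all three parameters in the embedding theorem. Fix $c>1$, let $N_1\ge3000$ and $N_2\ge 2$, and put
$$M=(k\ln N_1)^{c^2/(c^2-1)}\,N_2^{1/(c^2-1)}.$$
Then dimension $O(M\sqrt{\log M})$ suffices, and for large $d$ every linear embedding needs dimension $M/\log^{O(1)}M$. The upper bound uses Indyk's Gaussian map with the best choice of scale; similar calculations appear in [Ind03, PSW26]. The substance is the lower bound, which allows any distribution over matrices. It rests on an inequality between the two tails of the maximum of arbitrarily correlated Gaussians (Lemma 3.1).

Thus a better linear embedding cannot substantially improve the near neighbor bounds, and we improve them by other means. Our second result (Theorem 4.1) has, for fixed $\rho>0$, approximation $O(\log\log(4+k/\log n))$, space about $n^{1+\rho}$ and query time $O(d(k+\log n))$. The approximation is constant for all $k=O(\log n)$. For $k\ge\log^{1+\Omega(1)}n$ it has the same order as in [Ind03]. In that range the decision tree lower bound of [ACP08] for $l_\infty$ is an obstacle to further progress.

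Our third result (Theorem 5.1) applies to every fixed $c>1$. Fix $\rho_q,\rho_u>0$ with
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}.\tag{1}$$
We obtain expected query time $d(2k)^{O(k)}n^{\rho_q}$ and expected space $d\,2^{O(k)}n^{1+\rho_u}$. The boundary of (1) is the trade-off of [ALRW17] for one Euclidean space, and for $k=o(\log n/\log\log n)$ the extra factors are $n^{o(1)}$. Table 1 compares the bounds.

| Ref | Approximation | Space | Query time |
|---|---|---|---|
| [Ind02, ANN+17] | $O(\log\log n)$ | $n^{1+\rho}$ | $n^{o(1)}$ |
| [Ind03] | $O(\log\log(k+\log n))$ | $n^{1+\rho}$ | $1$ |
| [Ind03] | $O(1)$ | $n^{O(\log(k+\log n))}$ | $1$ |
| here | $O(\log\log(4+k/\log n))$ | $n^{1+\rho}$ | $1$ |
| here, $k=O(\log n)$ | $O(1)$ | $n^{1+\rho}$ | $1$ |
| here | any fixed $c>1$ | $2^{O(k)}n^{1+\rho_u}$ | $(2k)^{O(k)}n^{\rho_q}$ |

Table 1: Near neighbor search in a product of $k$ Euclidean spaces. The exponent $\rho>0$ is fixed, and $\rho_q,\rho_u$ satisfy (1). Factors polynomial in $d$, $k$ and $\log n$ are omitted from the last two columns.

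One can also treat $L$ as a Euclidean space, at the price of a factor $\sqrt k$ in the approximation. Emiris and Psarros [EP18] achieve approximation $1+\epsilon$ for products, but their space is not polynomial when $k$ is unbounded and the factors have high dimension. Chan [Cha17] studied $l_\infty$ in dimension proportional to $\log n$, and we claim no novelty for our data structures when $d=1$. The other result of [Ind03], on diameter and furthest neighbors, has recently been improved in [HM26]; we do not consider it here.

**Our techniques.** For the lower bound we fix the matrix and apply it to a Gaussian vector $G$. If contraction is very unlikely, some row stays large even after we shrink $G$ along the span of any few rows. A greedy procedure therefore finds many large rows, each with a substantial component orthogonal to its predecessors. When $G$ is partly resampled, each of these rows has a separate chance of causing an expansion. Partial resampling is familiar from work on multiple peaks of Gaussian fields [DEZ15], and conditional variances were used to bound Gaussian maxima in [Har13]. The papers [LY18, PTV19] bound the lower tail from above under assumptions on the correlations or on the position of the norm. Lemma 3.1 needs no such assumptions, and limits how small the two tails can be simultaneously.

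The first data structure is a decision tree that treats the factors one after another. If the data are concentrated in the current factor, it uses ring separators as in [Ind98, Ind02]. It stops growing a ring when about a $\log n/k$ fraction of the data remains outside, instead of $1/k$. If the data are spread out, it hashes. A point that disagrees with the query on a hash bit only loses weight, as in searching with lies [RMK+80]. Hence we need to control only the total number of errors, whereas an embedding into $l_\infty$ must control the worst coordinate.

The second data structure extends the recursion of [AR15, ALRW17], which alternates the removal of dense clusters with spherical filters [BDGL16]. We remove clusters in all factors and let the query choose the factor in which to filter. If no factor is suitable, then half of the remaining points are valid answers. All factors share one budget of filtering steps, so the exponents do not depend on $k$.

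## 2 Preliminaries

**Notation.** We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\log$ for $\log_2$. The data set $P\subset L$ has $n\ge2$ points. A *$C$-near neighbor* data structure has the following property: for each fixed query $q$ such that some $p^*\in P$ has $|q-p^*|_L\le1$, with probability at least $2/3$ it returns $p\in P$ with $|q-p|_L\le C$. We count operations on real numbers at unit cost.

**Probability.** Let $\psi(t)=\Pr[|N(0,1)|>t]$. The following estimates are standard.

CLAIM 1. *There is an absolute constant $B>0$ such that, for $t\ge0$:*

- $Be^{-t^2/2}/(1+t)\le\psi(t)\le e^{-t^2/2}$;
- $\psi(t)e^{t^2/2}$ *is decreasing, and* $\psi(\sqrt t)$ *is convex and decreasing.*

*Moreover, $\Pr[\chi^2_\ell>\ell\zeta]\le(\zeta e^{1-\zeta})^{\ell/2}$ for $\zeta\ge1$.*

We use three known theorems. In the first two, $G$ is a centered Gaussian vector and $K,K'$ are closed convex sets symmetric about the origin.

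- *Anderson's inequality* [And55]: $\Pr[G+x\in K]\le\Pr[G\in K]$ for every $x$.
- *The Gaussian correlation inequality* [Roy14]: $\Pr[G\in K\cap K']\ge\Pr[G\in K]\Pr[G\in K']$.
- *Kleitman's theorem* ([Kle70]; see [Bol86, Chapter 4]): if $v_1,\ldots,v_r$ are vectors of norm greater than $c$ in a normed space, then their sum with independent uniform signs lies in any given ball of radius $c$ with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}$.

## 3 The dimension of linear embeddings into $l_\infty$

Implied constants in this section may depend on $c$.

THEOREM 3.1. *Fix $c>1$. Let $k\ge1$, $N_1\ge3000$, $N_2\ge2$ and $M=(k\ln N_1)^{c^2/(c^2-1)}N_2^{1/(c^2-1)}$.*

1. *For every $d$ there is a $(c,N_1,N_2)$-embedding of $L$ with $m=O(M\sqrt{\log M})$.*
2. *If $d\ge C_0\log^2M\cdot\log(kN_1N_2)$, for a large enough constant $C_0$, then every $(c,N_1,N_2)$-embedding of $L$ has $m=\Omega\big(M/(\log M)^{1+2c^2/(c^2-1)}\big)$.*

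The second part depends on the next lemma. For $m$ independent Gaussians of variance $1/t^2$, with $t$ large, its parameters are roughly $\lambda=me^{-t^2/2}$ and $\mu=me^{-c^2t^2/2}=\lambda^{c^2}/m^{c^2-1}$. The lemma says that correlations cannot do much better.

LEMMA 3.1. *Let $c>1$, let $A$ be any matrix with $m$ rows, and let $G$ be a standard Gaussian vector. Put $\Lambda=1000\ln(3c^2m)$. Suppose that $2\le\lambda\le\Lambda m$ and*
$$\Pr[\,|AG|_\infty\le1\,]\le e^{-\lambda},\qquad \Pr[\,|AG|_\infty\le c\,]\ge e^{-\mu}.$$
*Then*
$$\mu\ge\frac{B}{44\,c\,\Lambda^{2c^2}}\cdot\frac{\lambda^{c^2}}{m^{c^2-1}}.$$

*Proof.* Set $s=\sqrt{c^2-1}$, $\ell=\lceil\lambda/\Lambda\rceil$ and $\zeta=2\ln(\Lambda m/\ell)$. Then $1\le\ell\le\min(m,\lambda/2)$ and $1\le\zeta\le\Lambda$. For a subspace $V$ let
$$x_V=G-(1-1/c^2)P_VG.$$
Call $G$ *good* if

(a) $|Ax_V|_\infty>1$ for every $V$ spanned by at most $\ell-1$ rows, including $V=\{0\}$; and

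(b) $|P_VG|_2^2\le\ell\zeta$ for every $V$ spanned by $\ell$ rows.

For fixed $V$, the density of $x_V$ is at most $c^{2\dim V}$ times that of $G$. Since $\ell-1<\lambda/\Lambda$, condition (a) fails with probability at most
$$(c^2(m+1))^{\ell-1}e^{-\lambda}\le e^{-\lambda/2}\le e^{-\ell}.$$
By Claim 1, condition (b) fails with probability at most
$$(em/\ell)^\ell(\zeta e^{1-\zeta})^{\ell/2}=(e^{3/2}\sqrt\zeta/\Lambda)^\ell\le7^{-\ell}.$$
So the probability $\nu$ that $G$ is not good is at most $e^{-\ell/2}$.

Let $G'$ be an independent copy of $G$. Both $(G+sG')/c$ and $(G-sG')/c$ are standard Gaussian vectors. Let $E$ be the event that $A$ maps both into the $l_\infty$ ball of radius $c$. The correlation inequality gives $\Pr[E]\ge e^{-2\mu}$. The event $E$ can be written as
$$|a\cdot G|+s|a\cdot G'|\le c^2\quad\text{for every row }a.\tag{2}$$

We claim that for every good $G$,
$$\Pr[E\mid G]\le e^{-y},\qquad\text{where } y=\ell\,\psi(s\sqrt\zeta).\tag{3}$$
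If some row has $|a\cdot G|\ge c^2$, the conditional probability is zero, so assume otherwise. We choose rows $a_1,\ldots,a_\ell$ depending only on $G$. Let $V_i$ be the span of the first $i$ of them. Given $V=V_{i-1}$, condition (a) supplies a row $a_i$ with $a_i\cdot x_V>1$, after changing its sign if necessary. Put $b_i=a_i-P_Va_i$. Since $c^2x_V=G+s^2(G-P_VG)$, we have
$$s^2\,b_i\cdot G>c^2-a_i\cdot G\ge c^2-|a_i\cdot G|>0.\tag{4}$$
In particular $b_i\ne0$. Let $z_i=b_i\cdot G/|b_i|_2>0$. The vectors $b_i$ are orthogonal, so (b) gives $\sum_iz_i^2\le\ell\zeta$.

By (2) and (4), the event $E$ implies
$$|a_i\cdot G'|\le s\,z_i\,|b_i|_2\qquad(i=1,\ldots,\ell).$$
The first $i-1$ of these inequalities depend only on $P_{V_{i-1}}G'$. Given this projection, $a_i\cdot G'$ is Gaussian with variance $|b_i|_2^2$. By Anderson's inequality, the $i$th inequality then holds with probability at most $1-\psi(sz_i)$. Hence
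$$\Pr[E\mid G]\le\exp\Big(-\sum_i\psi(sz_i)\Big).$$
Since $\psi(\sqrt t)$ is convex and decreasing, Jensen's inequality gives (3).

It follows that $e^{-2\mu}\le\nu+(1-\nu)e^{-y}$. If $y\le4$, then $1-\nu\ge0.39$ and $1-e^{-y}\ge0.24y$, so the right side is at most $e^{-y/11}$. If $y>4$, it is at most $2e^{-y/2}\le e^{-y/4}$, because $y\le\ell$. In both cases $\mu\ge y/22$. Finally, Claim 1 gives
$$y\ge\frac{B\ell}{2c\sqrt\Lambda}\Big(\frac{\ell}{\Lambda m}\Big)^{c^2-1},$$
and substituting $\ell\ge\lambda/\Lambda$ proves the lemma. ∎

*Proof* **(of Theorem 3.1, part 1).** Define $t>0$ by $e^{(c^2-1)t^2/2}=2kN_2\ln N_1$, and let $u=\lceil\ln N_1/\psi(t)\rceil$. Following [Ind03], let $f(x)=(A_1x_1,\ldots,A_kx_k)/t$, where each $A_i$ has $u$ independent standard Gaussian rows.

Suppose $|x|_L=1$. Some $x_i$ has unit norm, so contraction has probability at most $(1-\psi(t))^u\le1/N_1$. Expansion has probability at most
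$$ku\,\psi(ct)\le2k\ln N_1\cdot\frac{\psi(ct)}{\psi(t)}\le2k\ln N_1\cdot e^{-(c^2-1)t^2/2}=\frac1{N_2}.$$
The dimension is $ku\le2k\ln N_1\cdot(1+t)e^{t^2/2}/B=O(M\sqrt{\log M})$. ∎

*Proof* **(of Theorem 3.1, part 2).** We may assume $m\le M$. We first fix one matrix, and then split its rows among the factors so that the contraction probabilities multiply.

*Fixing the matrix.* Let $\eta=1/(4\ln M)\le1/8$ and $c'=c(1+\eta)/(1-\eta)$. Let $G$ be a standard Gaussian vector in $L$, and let $G^{(i)}$ be $G$ with all factors except the $i$th set to zero. By the assumption on $d$, all $k$ norms $|G_i|_2$ lie strictly between $(1-\eta)\sqrt d$ and $(1+\eta)\sqrt d$, except with probability $1/(10N_1N_2)$.

Let $A$ be the matrix of the embedding divided by $(1-\eta)\sqrt d$. Over the choice of both $A$ and $G$,
$$\Pr[\,|AG|_\infty>c'\,]\le1.1/N_2,\qquad\Pr[\,|AG^{(i)}|_\infty\le1\,]\le2/N_1\quad\text{for each }i.$$
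Since $1.1/1.5+2/10<1$, Markov's inequality lets us fix $A$ so that
$$\delta:=\Pr_G[\,|AG|_\infty>c'\,]\le1.5/N_2\le3/4$$
and the average over $i$ of $\Pr_G[\,|AG^{(i)}|_\infty\le1\,]$ is at most $10/N_1$. For at least $k/2$ indices $i$ this probability is at most $20/N_1$. Call these indices *regular*.

*Splitting the rows.* Each row $a$ has $\Pr[|a\cdot G|\le c']\ge1/4$. This implies $|a|_2\le4c'$ and $\Pr[|a\cdot G|\le1]\ge1/(4c')$. Cut each row into $k$ *pieces*, each supported on one factor. Keep the pieces of squared norm at least $1/(2\ln4m)$, and let $\tilde A$ be the matrix having them as rows. It has $\tilde m\le32c'^2m\ln4m$ rows.

*The lower tail of $\tilde A$.* By Claim 1 and a union bound, the discarded pieces $a$ of factor $i$ all satisfy $|a\cdot G|\le1$ with probability at least $3/4$. If $i$ is regular, the correlation inequality then shows that the kept pieces of factor $i$ all do so with probability at most $27/N_1\le N_1^{-1/2}$. Different factors are independent, so
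$$\Pr[\,|\tilde AG|_\infty\le1\,]\le e^{-\lambda},\qquad\lambda=\tfrac k4\ln N_1\ge2.$$
By the correlation inequality the same probability is at least $(4c')^{-\tilde m}$. Thus $\lambda\le\tilde m\ln(4c')$, which is within the range allowed by Lemma 3.1.

*The upper tail of $\tilde A$.* Let $Y$ be the number of indices $i$ with $|AG^{(i)}|_\infty>c'$. It is a sum of independent indicators, whose means $\pi_i$ are at most $\delta\le3/4$ by Anderson's inequality. Multiplying the $G^{(i)}$ by random signs changes neither $Y$ nor the law of $G$. Kleitman's theorem therefore gives
$$\delta\ge\tfrac12\Pr[Y\ge1],\qquad\delta\ge\tfrac9{10}\Pr[Y\ge100].$$
The second inequality gives $\Pr[Y<100]\ge1/6$. Since $\mathrm{Var}\,Y\le\mathbb EY$, Chebyshev's inequality yields $\mathbb EY=O(1)$. The first inequality gives $2\delta\ge1-e^{-\mathbb EY}$, and so $\mathbb EY=O(\delta)$. Consequently
$$\Pr[\,|\tilde AG|_\infty\le c'\,]\ge\prod_i(1-\pi_i)\ge e^{-2\mathbb EY}\ge e^{-O(1/N_2)}.$$

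*Conclusion.* Apply Lemma 3.1 to $\tilde A$ and $c'$, with $\mu=O(1/N_2)$ and $\Lambda=O(\log M)$. We obtain
$$\tilde m=\Omega\big(M'/(\log M)^{2c^2/(c^2-1)}\big),$$
where $M'$ is defined like $M$ with $c'$ in place of $c$. Now $M'\ge M^{(c^2-1)/(c'^2-1)}=M^{1-O(\eta)}=\Omega(M)$. Since $\tilde m=O(m\log M)$, the bound follows. ∎

## 4 Near neighbor with fast queries

Let $\rho>0$ and $\gamma=\min(\rho,1)$. In this section we construct a binary decision tree of depth $O(k/\gamma+\log n)$ with at most $n^{1+5\rho}$ nonempty nodes on each level. Its parameters are
$$\beta=\frac\gamma{20},\qquad\theta=\min\Big(\frac12,\frac{\gamma\ln n}k\Big),\qquad R=\frac{700\ln(1/\beta)}\gamma,\qquad J=1+\log_{1+\rho}\log\frac1\theta.$$

We use a one-bit version of the hash function of [DIIM04], namely $h(x)=\lfloor g\cdot x/R+u\rfloor\bmod2$, where $g$ is standard Gaussian and $u$ is uniform in $[0,1)$. Given $g$, the probability that $h(x)\ne h(y)$ is the distance from $z=g\cdot(x-y)/R$ to the nearest even integer. This distance is at most $|z|$, and equals $\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\cos(\pi jz)/j^2$. Taking expectations, we get
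$$\Pr[h(x)\ne h(y)]\le\frac{|x-y|_2}R,\qquad \Pr[h(x)\ne h(y)]\ge\frac{1-e^{-\pi^2/2}}2>0.49\ \text{ if }|x-y|_2\ge R.\tag{5}$$

**The tree.** A node is built from a weighted set $S\subseteq P$, of total weight $W$, and a current factor $i$. At the root $S=P$, all weights are $1$, and $i=1$. A point is dropped when its weight falls below $n^{-\gamma}$. If $S$ is empty, the node is a leaf that reports failure. Otherwise, if $i=k+1$, it is a leaf that reports a point of $S$. The remaining nodes are of two kinds.

*Ball nodes.* Suppose that for some $p'\in S$, the points with $|p_i-p'_i|_2\le R$ have weight more than $W/2$. Put $o=p'_i$, and let $f_j$ be the fraction of the weight on points with $|p_i-o|_2>R+2j$. Thus $f_0<1/2$. Take the first $j\ge0$ for which either

- $f_j\le\theta$ (the node is *closing*), or
- $f_{j+1}>\theta$ and $f_{j+1}\ge f_j^{1+\rho}$ (the node is *splitting*).

For $j'\le j-2$ we have $f_{j'+1}<f_{j'}^{1+\rho}$. So if $j\ge1$, then $\theta<f_{j-1}\le2^{-(1+\rho)^{j-1}}$. Hence $j\le J$.

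The *inner* child receives the points with $|p_i-o|_2\le R+2j+2$, and the *outer* child receives those with $|p_i-o|_2>R+2j$. Weights are unchanged. The query goes to the inner child if $|q_i-o|_2\le R+2j+1$, and to the outer child otherwise. The inner child of a closing node has current factor $i+1$. All other children in the tree keep the factor of their parent.

*Hash nodes.* Suppose that no such $p'$ exists. Draw $h$ repeatedly until the fraction $x$ of the weight with $h(p_i)=0$ lies in $[0.1,0.9]$. Child $e\in\{0,1\}$ receives all of $S$, with the weight of $p$ multiplied by $\beta$ if $h(p_i)\ne e$. The query goes to child $h(q_i)$.

To see that the drawing terminates, choose two points independently in proportion to their weights. With probability at least $1/2$ they are more than $R$ apart in factor $i$. By (5), $\mathbb E[2x(1-x)]\ge0.245$. Now $2x(1-x)$ is at most $1/2$ always, and at most $0.18$ outside $[0.1,0.9]$. So each draw is accepted with probability at least $1/5$.

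The analysis consists of two claims.

CLAIM 2. *The tree has depth $O(k/\gamma+\log n)$, and each level has at most $n^{1+5\rho}$ nonempty nodes.*

CLAIM 3. *Every reported point is within distance $2R+4J+3$ of $q$. If some $p^*\in P$ has $|q-p^*|_L\le1$, then a point is reported with probability at least $2/3$.*

*Proof* **(of Claim 2).** An edge that keeps the factor multiplies $W$ by at most $\max(0.95,1-\theta)\le1-\theta/10$. No edge increases $W$, and a nonempty node has $W\ge n^{-\gamma}$. So the depth is $k+O(\ln n/\theta)=O(k/\gamma+\log n)$.

Give each node the potential $\Psi=W^{1+\rho}(1+2\theta)^{k+1-i}$. The total potential of the children of a node, divided by its own, is at most

- $(1+\beta)\,0.95^\rho\le1$ at a hash node, since the children have weight at most $0.95W$ each and at most $(1+\beta)W$ together;
- $f_j^{1+\rho}+(1-f_{j+1})\le1$ at a splitting node;
- $\theta+1/(1+2\theta)\le1$ at a closing node, since $\theta\le1/2$.

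The root has $\Psi\le n^{1+\rho+2\gamma}$, and every nonempty node has $\Psi\ge n^{-\gamma(1+\rho)}$. The ratio of these bounds is at most $n^{1+5\rho}$. ∎

*Proof* **(of Claim 3).** In each factor, the query and the reported point have both entered the inner child of a closing node. The triangle inequality gives the distance bound.

At a ball node containing $p^*$, the child chosen by the query also contains $p^*$, because $|q_i-p_i^*|_2\le1$. A path has at most $41\ln n$ hash nodes, since each multiplies $W$ by at most $0.95$. At each of them, given all choices made above it, $h(q_i)\ne h(p^*_i)$ has probability at most $5/R$. This follows from (5) and the bound on the acceptance probability.

So the expected number of disagreements is at most $205\ln n/R$. Dropping $p^*$ requires more than $\gamma\ln n/\ln(1/\beta)$ disagreements. By Markov's inequality this has probability at most $205/700<1/3$. ∎

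A node stores only its test or a pointer to its answer. It therefore takes $O(d)$ space and $O(d)$ query time, and it can be built in expected time $O(dn^2)$. Also $\log(1/\theta)\le\log(2+k/\ln n)\cdot\log(2/\gamma)$. Replacing $\rho$ by $\rho/5$ gives the result of this section.

THEOREM 4.1. *Let $\rho>0$ and $\gamma=\min(\rho,1)$. There is a $C$-near neighbor data structure for $L$ with query time $O(d(k/\gamma+\log n))$, space $O(d(k/\gamma+\log n)\,n^{1+\rho})$ and*
$$C=O\Big(\frac1\gamma\log\frac2\gamma+\log_{1+\rho}\log\Big(2+\frac k{\ln n}\Big)\Big).$$

## 5 Near neighbor with any approximation factor

Fix $c>1$ and $\rho_q,\rho_u>0$ satisfying (1). In this section we construct a $c$-near neighbor data structure with these exponents. Implied constants may depend on $c,\rho_q,\rho_u$.

**Parameters.** Choose $1<c_0<c_1<c_2<c$ so that (1) still holds for $c_0$. Define $\phi\in(0,\pi/2)$ by $\cos\phi=1-1/c_0^2$. Then (1) for $c_0$ reads $\sqrt{\rho_q}+\sqrt{\rho_u}\cos\phi>\sin\phi$. Scale $(\rho_q,\rho_u)$ down to a pair $(\sigma_q,\sigma_u)$ for which equality holds. Let $\phi_1=\arctan\sqrt{\sigma_u}\in(0,\phi)$ and $\phi_2=\phi-\phi_1$. Then
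$$\sigma_u=\tan^2\phi_1,\qquad\sigma_q=\sin^2\phi_2/\cos^2\phi_1.$$
Choose $\delta\in(0,1/2)$ so that
$$\frac{\sigma_q+3\delta}{1-\delta}<\rho_q,\qquad\frac{\sigma_u+3\delta}{1-\delta}<\rho_u.\tag{6}$$
Next choose $\beta>0$, and put $b=\beta^2/2$, so that
$$\beta\le\delta\cos\phi/8,\qquad(1+\beta)c_1^2\le c_2^2,\qquad(1-b^2)c_1^2\ge c_0^2.$$
Finally, let $H=k+\log n$ and $\Delta=H^a$, where $a$ is a sufficiently large constant. Set
$$s=\sqrt{2\ln\Delta},\qquad w=\frac{s+3}{\cos\phi_1},\qquad t=w\cos\phi_2-3,\qquad N=\lceil\Delta^{1+\sigma_u+\delta}\rceil.$$
Below, $o(1)$ denotes a quantity that tends to zero as $\Delta\to\infty$. Since $H\ge2$, the choice of $a$ makes it as small as needed.

**Bounding the radius.** We begin with random Fourier features [RR07], which were used for a similar purpose in [Chr17]. Map each factor by
$$x\mapsto\frac{R_0}{\sqrt D}\big(\cos(g_j\cdot x/R_0),\ \sin(g_j\cdot x/R_0)\big)_{j\le D},$$
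with independent standard Gaussian vectors $g_j$. For two points at distance $r$, the squared distance of their images is an average of $D$ independent variables in $[0,4R_0^2]$ with mean $\kappa(r)=2R_0^2(1-e^{-r^2/2R_0^2})$. The function $\kappa$ is increasing, $\kappa(1)\le1$, and $\kappa(c)\to c^2$ as $R_0\to\infty$.

Choose constants $R_0$ and $\xi>0$ with $\kappa(c)-\xi>c_2^2(1+\xi)$. By Hoeffding's inequality, $D=O(\log(nk))$ suffices for all $nk$ pairs $(q_i,p_i)$ to deviate from their means by at most $\xi$, with probability $0.9$. Divide the map by $\sqrt{1+\xi}$. It remains to solve the $c_2$-near neighbor problem when every factor has dimension $O(H)$ and its data lie in a ball of radius $R_0$.

**The tree.** A node has a nonempty set $S\subseteq P$ and, for each $i$, a ball with center $o_i$ and radius $R_i$ that contains $p_i$ for all $p\in S$. At the root $S=P$ and all radii are $R_0$. Factor $i$ is *active* if $R_i>(c_2-1)/2$. For $x_i\ne o_i$ write $\hat x_i=(x_i-o_i)/|x_i-o_i|_2$. A node with $|S|=1$ is a leaf. At any other node we start with $T=S$ and proceed as follows.

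1. For each active $i$, remove from $T$ the points with $|p_i-o_i|_2\le\sqrt{1-b^2}R_i$. They form a *cluster* in factor $i$, with center $o_i$.
2. While there are an active $i$ and $p'\in T$ such that $\{p\in T:\hat p_i\cdot\hat p'_i\ge b\}$ has at least $b|T|/\Delta$ points, remove this set from $T$. It forms a cluster in factor $i$, with center $o_i+bR_i\hat p'_i$.
3. For each active $i$, draw $N$ independent standard Gaussian vectors $g$, and form the *buckets* $T_g=\{p\in T:g\cdot\hat p_i\ge s\}$. Keep the buckets with $0<|T_g|\le|T|/\Delta^{1-\delta}$.

Each nonempty cluster in factor $i$ becomes a child in which the $i$th ball has the stated center and radius $\sqrt{1-b^2}R_i$. This ball contains the cluster also in step 2. Indeed, a point with $|p_i-o_i|_2=r\le R_i$ has squared distance at most $r^2-2b^2R_ir+b^2R_i^2\le(1-b^2)R_i^2$ from the new center. There are at most $k+1+\Delta\ln n/b=H^{O(1)}$ clusters. Each kept bucket becomes a child with the same balls as its parent.

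**The query.** At a leaf we report the point if it is within $c_2$ of $q$. We abandon any other node at which some inactive factor has $|q_i-o_i|_2>1+R_i$, since it cannot contain $p^*$. Otherwise we search all clusters. Then, if $T\ne\emptyset$, there are two cases.

(A) If $R_i^2+|q_i-o_i|_2^2\le c_1^2$ for every active $i$, we sample points of $T$ until we find one within $c_2$ of $q$, and report it.

(B) Otherwise let $i$ be the first active factor violating this inequality. If $q_i\ne o_i$, we search the kept buckets of factor $i$ with $g\cdot\hat q_i\ge t$.

The search stops at the first report. Its correctness rests on the following claims.

CLAIM 4. *For every active $i$ and unit vector $v$, at most $|T|/\Delta$ points of $T$ have $\hat p_i\cdot v>\beta$.*

CLAIM 5. *In case (A), at least half of the points of $T$ are within $c_2$ of $q$.*

CLAIM 6. *In case (B), if $p^*\in T$ and $|q-p^*|_L\le1$, then the query selects a kept bucket containing $p^*$, except with probability $\exp(-\Delta^{\delta/2})$.*

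*Proof* **(of Claim 4).** Suppose that the set $U$ of such points is larger. The mean of $\hat p_i$ over $U$ has norm greater than $\beta$. So for some $p'\in U$, the average of $\hat p_i\cdot\hat p'_i$ over $p\in U$ exceeds $\beta^2=2b$. Inner products are at most $1$, so more than $b|U|$ points have $\hat p_i\cdot\hat p'_i\ge b$. Then step 2 would not have stopped. ∎

*Proof* **(of Claim 5).** In an inactive factor, $|p_i-q_i|_2\le1+2R_i\le c_2$ for every $p\in T$. For each active factor with $q_i\ne o_i$, apply Claim 4 with $v=-\hat q_i$. All but a $k/\Delta\le1/2$ fraction of $T$ have $\hat p_i\cdot\hat q_i\ge-\beta$ in all these factors. For such a point and any active $i$, writing $y=|q_i-o_i|_2$,
$$|p_i-q_i|_2^2\le R_i^2+y^2+2\beta R_iy\le(1+\beta)c_1^2\le c_2^2.\qquad∎$$

*Proof* **(of Claim 6).** Put $r=|p^*_i-o_i|_2$ and $y=|q_i-o_i|_2$. By step 1 and the choice of $i$, we have $r^2+y^2\ge(1-b^2)c_1^2\ge c_0^2>1$. Since $|p_i^*-q_i|_2\le1$, it follows that $y\ne0$ and
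$$\hat p^*_i\cdot\hat q_i\ge\frac{r^2+y^2-1}{2ry}\ge1-\frac1{r^2+y^2}\ge\cos\phi.$$
So there is a unit vector $v$ within angle $\phi_1$ of $\hat p^*_i$ and within angle $\phi_2$ of $\hat q_i$.

Write one of the Gaussian vectors as $g=zv+g'$, with $g'\perp v$. The probability that $z\in[w,w+1]$ is at least
$$\tfrac13e^{-(w+1)^2/2}=\Delta^{-1-\sigma_u-o(1)}.$$
Condition on such a value of $z$. With probability at least $0.99$, both $g'\cdot\hat p^*_i$ and $g'\cdot\hat q_i$ are at least $-3$. In that event $g\cdot\hat p^*_i\ge s$ and $g\cdot\hat q_i\ge t$.

For large $\Delta$ we have $\beta(w+1)\le2\beta s/\cos\phi\le\delta s/4$. Claim 4 therefore gives
$$\mathbb E\big[\,|T_g|\ \big|\ z\,\big]\le|T|\big(\Delta^{-1}+e^{-(1-\delta/4)^2s^2/2}\big)\le2\Delta^{-1+\delta/2}|T|.$$
By Markov's inequality, the bucket is too large with conditional probability at most $2\Delta^{-\delta/2}\le1/4$.

So each of the $N$ independent vectors succeeds with probability at least $\Delta^{-1-\sigma_u-o(1)}\ge\Delta^{\delta/2}/N$. The claim follows. ∎

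**Success probability.** A bucket edge divides the size of the set by at least $\Delta^{1-\delta}$. Hence a path has at most
$$K=\frac{\ln n}{(1-\delta)\ln\Delta}\le H$$
bucket edges. It has $O(k)$ cluster edges, since each shrinks an active radius by the constant factor $\sqrt{1-b^2}$.

Follow $p^*$ down from the root. At each internal node it lies in a cluster, which is searched, or it lies in $T$, where Claim 5 or Claim 6 applies. The search fails with probability at most $(K+1)\exp(-\Delta^{\delta/2})\le0.1$. Including the initial map, the success probability is at least $0.8$.

**Time and space.** Condition on the contents of a node. The expected number of its buckets that the query searches is at most
$$Ne^{-t^2/2}=\Delta^{\sigma_q+\delta+o(1)}\le\Delta^{\sigma_q+2\delta}.$$
A given data point lies in at most one of its clusters, and in expectation in at most $kNe^{-s^2/2}\le\Delta^{\sigma_u+2\delta}$ of its buckets.

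The *type* of a node is the sequence that records which edges on its path from the root are cluster edges and which are bucket edges. There are at most $2^{O(k)+K}\le2^{O(k)}\Delta^{\delta K}$ types. We multiply the conditional expectations along each type, sum over types, and use $\Delta^K=n^{1/(1-\delta)}$. This shows that, in expectation,

- the query visits at most $H^{O(k)}n^{(\sigma_q+3\delta)/(1-\delta)}$ nodes;
- a data point belongs to at most $2^{O(k)}n^{(\sigma_u+3\delta)/(1-\delta)}$ nodes.

A visit takes expected time $H^{O(1)}$. A node takes space $H^{O(1)}$ in addition to its list of points, and can be built in time polynomial in $n$ and $H$.

For every constant $\eta>0$ we have $H^{O(1)}\le2^{O(k)}n^\eta$. Also, since $(1+x)^{O(1)}=O(2^{\eta x})$,
$$H^{O(k)}=k^{O(k)}(1+\log n/k)^{O(k)}\le(2k)^{O(k)}n^\eta.$$
The strict inequalities (6) absorb the factor $n^\eta$. Adding the cost of the initial map, we obtain the following theorem.

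THEOREM 5.1. *Fix $c>1$ and $\rho_q,\rho_u>0$ with $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}$. There is a $c$-near neighbor data structure for $L$ with expected query time $d(2k)^{O(k)}n^{\rho_q}$ and expected space $d\,2^{O(k)}n^{1+\rho_u}$.*

## 6 Further remarks and open problems

The lower bound of Theorem 3.1 covers only linear maps. Can a nonlinear asymmetric embedding have smaller exponents? For linear maps, the correct power of $\log M$ also remains to be found.

For $c<3$ one expects some restriction on $k$ in a result like Theorem 5.1, because $l_\infty^k$ then encodes subset queries over $k$ elements [Ind98]. It would be interesting to reduce the factor $(2k)^{O(k)}$ to $2^{O(k)}$. This would extend the Euclidean exponents to all $k=o(\log n)$.
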